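# Best Arm Identification in Restless Bandits at Every Confidence Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed-confidence best arm identification among $K$ restless Markov arms on $S$ states with unknown transition matrices. Karthik, Tan, Mukherjee and Tajer characterised the optimal expected stopping time as the error probability $\delta$ vanishes, for a single-parameter exponential family and for policies that leave no arm unobserved for more than $R$ steps. We prove a non-asymptotic theorem that needs neither restriction. Let $N$ be the smallest expected stopping time, from the worst initial states, of any $\delta_0$-correct policy, including policies designed for the true instance. We construct a $\delta$-correct policy whose expected stopping time is at most
$$N\left[(1+O(\varepsilon))\frac{\log(1/\delta)}{\log(1/(3\delta_0))}+\mathrm{poly}(S,1/\varepsilon,\log N)\right]$$
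for every instance and every $\delta_0\le 1/10$. The polynomial does not involve the number of arms, the mixing times or the transition probabilities. Hence the policy is instance-optimal within a factor $\mathrm{poly}(S,\log N)$ at every confidence level. We also obtain the exact asymptotic constant among all policies, a remainder bound that is uniform in the number of arms and the gaps, and the dependence on mixing times for a class of two-state arms.

## 1. Introduction

In a multi-armed bandit, a learner repeatedly chooses one of several random sources and observes its output. Regret minimisation judges the learner by the rewards it collects. Pure exploration judges it by the number of observations it needs to answer a question about the sources. In *best arm identification* (BAI), the question is which arm has the largest mean. In the *fixed-confidence* regime, the answer may be wrong with probability at most $\delta$.

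For independent observations, two kinds of optimality are well understood: the exact constant as $\delta\to0$, and optimality up to logarithmic factors at each fixed $\delta$. For restless Markov arms, Karthik, Tan, Mukherjee and Tajer [1] gave a result of the first kind. This paper proves one inequality that yields both.

### 1.1 Problem Description

Each of $K$ arms is an ergodic Markov chain on $S$ states. Its transition probability matrix (TPM) is an unknown member of a known family. All chains move at every step, and the learner sees only the state of the arm it selects. The best arm is the one with the largest stationary mean of a known reward function. The *delay* of an arm is the time since it was last selected.

The main theorem of [1] concerns a single-parameter exponential family and policies under which no delay exceeds $R$. It states that, for a fixed instance $\theta$, the optimal expected stopping time is $(1+o(1))\log(1/\delta)/T_R^\star(\theta)$ as $\delta\to0$. The constant $T_R^\star$ is recalled in Section 4.

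That theorem does not say how small $\delta$ must be. The stopping threshold of [1] is at least $S^{2K}$, while for a bounded parameter set its test statistic is at most a constant times the number of selections. So the policy of [1] makes exponentially many selections in $K$, however easy the instance.

### 1.2 Key Analytical Challenges

**Many delays.** A good sampling rule may rely on particular delays, and there are as many possible delays as time steps. Learning the transition law at each delay separately is too expensive. Merging the long delays costs a factor that depends on the mixing time.

**Coupling through the schedule.** The choice of arm may depend on the observations of all arms. To ensure that a rule designed for an estimated instance behaves as intended, the direct approach learns each arm's law to accuracy of order $1/K$. This costs a polynomial factor in $K$.

**Finding a candidate.** Optimistic planning may try the arms one after another as candidates for the best arm, which again costs a factor $K$.

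### 1.3 Our Contributions

1. **Optimality at every confidence level.** Theorem 10 proves the inequality in the abstract. It covers the family of [1] and the family of all ergodic TPMs, with no delay constraint on the competing policies.
2. **The exact constant, uniformly.** With $\varepsilon$ decreasing slowly in $\delta$, the policy attains $1/T^\star$, where $T^\star=\lim_R T_R^\star\ge T_R^\star$, and no policy does better. For a bounded parameter interval, the convergence is uniform over instances and over $K$ once $\log(1/\delta)$ dominates a fixed power of $\log(2+1/T^\star)$ (Corollary 11).
3. **Mixing times.** Corollary 12 gives an explicit bound in which mixing times enter through a maximum over arms rather than a sum. It is tight up to absolute constants for a class of two-state arms when $\delta$ is small. The role of $\lim_RT_R^\star$ and the dependence on mixing times were both posed as questions in [1].

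The exponents and constants are large, and the policy plans by exhaustive search. The results concern sample complexity only.

### 1.4 Overview of Prior Studies

**Prior works on BAI.** The max-min description of sample complexity goes back to Chernoff [2]. Garivier and Kaufmann [3] attained it for BAI, and finite-confidence analyses of asymptotically optimal methods appear in [4, 5]. For instance-wise results at fixed $\delta$, see [6–8]. Some overhead over a policy tuned to the instance is unavoidable even with independent observations [7, 9].

**Prior works on Markov bandits.** Moulos [10] treats rested arms in an exponential family. Karthik, Reddy and Tan [11] treat restless arms whose TPMs are known up to a permutation. The closest work is [1], from which we take the model and the constants $T_R^\star$.

Zhou, Tan and Zhang [12] analyse a confidence-interval method for a restless problem with an age-of-information objective. Their method uses a bound on the worst mixing rate, and their lower bounds keep a delay constraint. Sethi et al. [13] give a non-asymptotic lower bound and an asymptotically optimal test for one fully observed chain. We know of no earlier instance-optimality theorem for restless arms at fixed $\delta$.

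**Related works on MDPs, and sources of our techniques.** The Markov decision process (MDP) of delays and last observed states appears in [14]. Instance-dependent exploration in MDPs and more general models is studied in [15, 16].

Our steering rule adapts an idea of Haitner and Karidi-Heller [17], who bias a many-round coin-flipping protocol by gently altering the messages of a hidden random set of players. Optimism over likelihood confidence sets follows [18], and the determinant and width arguments follow [19, 20]. Low-dimensional approximation of matrix powers is used in [21] for symmetric linear systems. Our test statistic is of the type used in universal inference [22]. We also use an eigenvalue bound of Dmitriev and Dynkin [23, 24].

### 1.5 Paper Organisation

Sections 2 and 3 set up the model. Section 4 gives the lower bound, Section 5 the policy, and Section 6 its guarantees. Section 7 concludes. The proofs are in the appendices.

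## 2. Preliminaries

Logarithms are natural. The symbol $C$ denotes an absolute constant that may change between occurrences. Subscripts indicate any further dependence.

### 2.1 Restless Bandit Model

There are $K\ge2$ independent arms on a state space $\mathcal S$ of size $S\ge2$. We are given a non-constant function $f:\mathcal S\to[0,1]$ and a set $\mathcal P$ of ergodic TPMs. For $P\in\mathcal P$, let $\mu_P$ be its stationary distribution and let $\eta(P)=\sum_i\mu_P(i)f(i)$.

An *instance* is $\theta=(P_1,\dots,P_K)\in\mathcal P^K$. The true instance is assumed to have a unique best arm $a^\star=\arg\max_a\eta(P_a)$.

### 2.2 Families of TPMs

We make one assumption, which says that ties can be broken.

**Assumption.** For every arm $b$, each instance in which $b$ is not the unique best arm is a limit of instances that have a unique best arm different from $b$.

The exponential family of [1] satisfies this when its parameter ranges over a non-degenerate interval, because the mean is strictly increasing in the parameter [10, Lemma 2]. So does the family of all ergodic TPMs. Indeed, mixing the row of a state that maximises $f$ with a small self-loop strictly increases the mean.

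For one corollary, call $\mathcal P$ *regular* if its members have the same zero entries and their other entries are bounded away from zero. The exponential family with a bounded parameter interval is regular.

### 2.3 Best Arm Identification Policy

A *sweep* selects arms $1,\dots,K$ in order. As in [1], every policy begins with a sweep. We call its outcome $\mathbf i\in\mathcal S^K$ the *start*, and write $\mathbb P_{\theta,\mathbf i}$ and $\mathbb E_{\theta,\mathbf i}$ for probability and expectation given the start. Put $\overline{\mathbb E}_\theta=\max_{\mathbf i}\mathbb E_{\theta,\mathbf i}$.

A policy may randomise. It stops after $\tau$ selections, including the sweep, and recommends an arm $\hat a$. It is *$\delta$-correct* if
$$\mathbb P_{\theta,\mathbf i}(\tau<\infty,\ \hat a\ne a^\star)\le\delta$$
for every start and every instance with a unique best arm. Throughout, $\delta\le1/10$.

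Finite-horizon probabilities are continuous in the instance. So, by the Assumption, a $\delta$-correct policy satisfies
$$\mathbb P_{\lambda,\mathbf i}(\tau\le n,\ \hat a=b)\le\delta\quad\text{whenever $b$ is not the unique best arm of $\lambda$.}\tag{1}$$

Our benchmark is
$$N^\star(\theta,\delta)=\inf\left\{\overline{\mathbb E}_\theta[\tau]:\ \text{the policy is $\delta$-correct}\right\}\ \ge K .$$
The infimum is taken separately for each $\theta$. A competitor may be designed for $\theta$ and need not stop on any other instance.

## 3. Delays, Last Observed States, and Episodes

### 3.1 Contexts and Flow Conservation

The *context* of an arm is $c=(i,d)$, where $i$ is its last observed state and $d$ is its delay. Write $Q(j|c)=Q^d(j|i)$. Given the past, selecting arm $a$ in context $c$ produces an observation with law $P_a(\cdot|c)$. The vector $\mathbf c=(c_1,\dots,c_K)$ is therefore the state of an MDP.

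Let $\Sigma_R(\theta)$ be the set of distributions $\nu$ on pairs $(\mathbf c,a)$, with all delays at most $R$, that conserve flow. This means that if $(\mathbf c,a)\sim\nu$, then the next state has the same law as $\mathbf c$.

### 3.2 Episodes and Likelihoods

An *episode* of length $H$ is a sweep followed by $H-K$ further selections. Its start is the outcome of the sweep. Its *history* $h$ lists the further selections and their observations, and a *schedule* is a rule for making these selections. Put
$$L_a(Q)=L_a(Q;h)=\prod_{t:\,A_t=a}Q(X_t|c_t),$$
where $A_t$, $X_t$ and $c_t$ are the arm, the observation and the context at step $t$ of $h$.

For an instance $\hat\theta=(\hat P_1,\dots,\hat P_K)$ with unique best arm $b$, and for $a\ne b$, define
$$\Gamma_{b,a}(h)=\frac{L_b(\hat P_b)\,L_a(\hat P_a)}{\sup\{L_b(Q)L_a(Q'):\ Q,Q'\in\mathcal P,\ \eta(Q)\le\eta(Q')\}},\tag{2}$$
with $0/0=0$. Let
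$$\mathcal G(\hat\theta,J)=\{h:\ \Gamma_{b,a}(h)\ge e^J\text{ for all }a\neq b\}.$$

We use two standard facts throughout. A product of ratios of predictably chosen probability mass functions to the true conditional ones is a nonnegative supermartingale. A nonnegative supermartingale started at 1 ever reaches $x$ with probability at most $1/x$ (Ville's inequality).

## 4. Lower Bound

Let $\mathrm{Alt}(\theta)$ consist of the instances obtained from $\theta$ by giving a TPM $Q\in\mathcal P$ to $a^\star$ and a TPM $Q'\in\mathcal P$ to one other arm, where $\eta(Q)\le\eta(Q')$. Writing $\lambda=(Q_1,\dots,Q_K)$, define
$$\psi(\nu)=\inf_{\lambda\in\mathrm{Alt}(\theta)}\sum_{\mathbf c,a}\nu(\mathbf c,a)\,D_{\rm KL}\big(P_a(\cdot|c_a)\,\|\,Q_a(\cdot|c_a)\big),$$
$$T_R^\star=\sup_{\nu\in\Sigma_R(\theta)}\psi(\nu),\qquad T^\star=\sup_RT_R^\star=\lim_{R\to\infty}T_R^\star .$$
This $T_R^\star$ is the constant of [1]. Changing further arms only adds nonnegative terms, and by the Assumption, allowing ties does not change the infimum. Corollary 12 shows that $T^\star>0$. We allow $T^\star=\infty$.

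**Proposition 1.** For every $\delta\le1/10$,
$$N^\star(\theta,\delta)\ge\frac{\log(1/(3\delta))}{T^\star}.$$
Moreover, every $\delta$-correct policy satisfies $\mathbb E_{\theta,\mathbf i}[\tau]\ge\log(1/(3\delta))/T^\star-C_\theta$ for each start $\mathbf i$.

## 5. Achievability: A Policy for Best Arm Identification

The policy, called Rstl-Steer, has parameters $\delta$ and $\varepsilon\in(0,10^{-4}]$. It runs one *epoch* for each $H=H_0,2H_0,4H_0,\dots$, where $H_0$ is the least power of two that is at least $\max\{2K,(S/\varepsilon)^{40}\}$. Put
$$W=W(H)=\lceil S\varepsilon^{-1}\log H\rceil .$$
Then $7\cdot10^6\le W\le H^{1/20}$, and we use these bounds without comment to absorb constants.

Epoch $H$ consists of $W^{17}$ *election* episodes followed by $W^{18}$ *verification* episodes, all of length $H$. It lasts at most $H^2$ steps.

### 5.1 Confidence Sets

At the beginning of each epoch, set $\mathcal C_a=\mathcal P$ for every arm. Let $\mathcal L_a(Q)$ be the product of $L_a(Q)$ over the completed episodes of the epoch. After each episode, delete from $\mathcal C_a$ every $Q$ with
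$$\mathcal L_a(Q)<e^{-W^2}\sup_{Q'\in\mathcal P}\mathcal L_a(Q').$$

During an episode, let $\overline p_a(j|c)$ and $\underline p_a(j|c)$ be the supremum and infimum of $Q(j|c)$ over $Q\in\mathcal C_a$. The *width* of a context is
$$w_a(c)=\sum_j\frac{\big(\overline p_a(j|c)-\underline p_a(j|c)\big)^2}{\overline p_a(j|c)} .$$
An episode is *wide for arm $a$* if $\sum_{t:A_t=a}w_a(c_t)>W^{-7}$.

### 5.2 Arms Selection Rule

**Planning.** After the sweep, call $(\hat\theta,J)$ *feasible* if $\hat\theta\in\prod_a\mathcal C_a$ has a unique best arm and, under $\hat\theta$ and from the observed start, some deterministic schedule gives $\mathcal G(\hat\theta,J)$ probability at least $1-\varepsilon$.

For $u\ge1$, partition the TPMs into *$u$-cells*. Two TPMs are in the same cell if, for every $(i,j)$, their values of $\min\{-\log Q(j|i),\,uH^4\}$ lie in the same interval $[kuH^{-3},(k+1)uH^{-3})$, with $k$ an integer.

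- In an election episode, choose a feasible pair $(\hat\theta,W)$ for which the set $\{Q\in\mathcal P:\eta(Q)\ge\max_a\eta(\hat P_a)\}$ meets the most 1-cells. Record a vote for the best arm of $\hat\theta$. In effect, this makes the top mean of $\hat\theta$ as small as possible.
- After the election, let the *leader* $b$ be an arm with the most votes. In a verification episode, choose a feasible pair $(\hat\theta,J)$ in which $\hat\theta$ has best arm $b$ and the positive integer $J\le H\log(1/\delta)$ is as large as possible.

If there is no such pair, select arm 1 for the rest of the episode. Otherwise, let $\sigma$ be a schedule that witnesses feasibility, and execute it as follows.

**Steering.** The schedule is fed a *virtual history* $\tilde h$, which has the real selections but possibly altered observations. Let $V(\tilde h)$ be the probability of ending in $\mathcal G(\hat\theta,J)$ when $\tilde h$ is continued under $\sigma$ and $\hat\theta$.

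At the outset, independently mark each arm *simulated* with probability $\varepsilon$ and *genuine* otherwise. All arms are initially *active*, and may later be *retired* for the rest of the episode.

At each step, select $a=\sigma(\tilde h)$ and observe its real state $X$. Let $c$ be the context of $a$ in $\tilde h$. Let $v(j)$ be the value of $V$ after appending observation $j$, and put $v(\star)=\max_jv(j)$ for an extra symbol $\star$.

1. If the virtual contexts at which $a$ has been selected, including $c$, have total width greater than $W^{-7}$, retire $a$.
2. Produce a symbol $Y$. If $a$ is retired, set $Y=\star$. If it is active and genuine, pass $X$ through the channel below. If it is active and simulated, draw $Y$ from the law $q$ in (3).
3. If $Y\in\mathcal S$, append it to $\tilde h$. If $Y=\star$, retire $a$ and append the first state that maximises $v$.

To define the channel, put $\kappa=W^{-2}$ and $r=w_a(c)/\kappa^3\le1/W$. Abbreviate $\overline p(j)=\overline p_a(j|c)$ and $\underline p(j)=\underline p_a(j|c)$. Call $j$ *sharp* if $\overline p(j)-\underline p(j)\le\kappa\overline p(j)$. With probability $r$ the channel outputs $\star$. Otherwise it outputs $X$ if $X$ is sharp, and $\star$ if not.

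Let $g$ be the output law when the input has law $\hat P_a(\cdot|c)$. Put $\beta(j)=(1-r)(\overline p(j)-\underline p(j))$ for sharp $j$, $\beta(j)=0$ for other states, and $\beta(\star)=\kappa r$. Let $g^-$ minimise $\langle p,v\rangle$ over probability vectors $p$ with $|p-g|\le\beta$ entrywise. Set
$$q=g+\frac2\varepsilon\,(g-g^-).\tag{3}$$
Appendix D checks that $q$ is a probability vector. The few simulated arms push $V$ upward enough to offset the estimation errors of all the genuine arms.

### 5.3 Test Statistic, Stopping Rule, and Recommendation Rule

Keep statistics $Z_{b,a}$ for $a\ne b$. They are initially zero and are never reset. After a verification episode with leader $b$ in which a feasible pair was found, set
$$Z_{b,a}\leftarrow Z_{b,a}+\log\frac{1+\Gamma_{b,a}(h)}2\qquad\text{for all }a\ne b .$$
Here $h$ is the *real* history. The confidence sets also use only real histories.

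Stop and recommend $b$ as soon as $\min_{a\ne b}Z_{b,a}\ge\log(K/\delta)$.

## 6. Theoretical Guarantees

### 6.1 Key Lemmas Pertaining to the Arms Selection Rule

The lemmas concern the policy with its stopping rule removed. Within an epoch, let
$$\mathsf h_a(Q)=\sum_{t:A_t=a}\sum_j\Big(\sqrt{Q(j|c_t)}-\sqrt{P_a(j|c_t)}\Big)^2,$$
where $t$ ranges over the histories of the completed episodes.

**Lemma 2.** With probability at least $1-H^{-3}$, throughout epoch $H$ and for every arm $a$, we have $P_a\in\mathcal C_a$ and $\mathsf h_a(Q)\le7W^2$ for all $Q\in\mathcal C_a$.

**Lemma 3.** On the event of Lemma 2, for each arm, at most $W^{16}$ episodes of the epoch are wide.

The next lemma shows that errors in the other arms do not disturb a given arm.

**Lemma 4.** Condition on the past up to the end of an episode's sweep. Suppose that $\theta\in\prod_a\mathcal C_a$ and that a feasible pair $(\hat\theta,J)$ is chosen.

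1. The final virtual history lies in $\mathcal G(\hat\theta,J)$ with probability at least $1-2\varepsilon$.
2. For each arm $a$, the probability that the episode is not wide for $a$, and yet the real and virtual observations of $a$ differ, is at most $3\varepsilon$.

For $\lambda=(Q_1,\dots,Q_K)$, let $\Lambda_\lambda=\sum_a\log\big(L_a(P_a)/L_a(Q_a)\big)$ be the log-likelihood ratio of an episode.

**Definition 5.** Let $\gamma>0$ and $N\ge\max\{K,1/\gamma\}$. Call epoch $H$ *long* if $H\ge W^5N$. The rate $\gamma$ is *attainable at scale $N$* if, for every long $H$ and every start, there are a possibly randomised schedule and an event $E$ such that, under $\theta$,
$$\mathbb P(E)\ge1-\frac\varepsilon2,\qquad\mathbb P\big(E,\ \Lambda_\lambda<(1-8\varepsilon)\gamma H\big)\le e^{-W^2}\quad\text{for every }\lambda\in\mathrm{Alt}(\theta).$$
The schedule may depend on $\theta$.

**Lemma 6.** Suppose that $\gamma\le\log(1/\delta)$ is attainable at scale $N$. In a long epoch, the following holds with probability at least $1-H^{-2}$. The leader is $a^\star$, and for each $a\ne a^\star$, all but at most $10\varepsilon W^{18}$ verification episodes yield
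$$\log\Gamma_{a^\star,a}(h)\ge(1-11\varepsilon)\gamma H .$$

To state the attainable rates, let $\Delta_a=\eta(P_{a^\star})-\eta(P_a)$ for $a\ne a^\star$, and let $\Delta_{a^\star}$ be the smallest of these gaps. Let $t_a$ be the least $t\ge1$ such that $P_a^t(j|i)\ge\mu_{P_a}(j)/2$ for all $i,j$. Put
$$n_a=\frac1{\Delta_a^2\min_j\mu_{P_a}(j)},\qquad B=\sum_an_a+\max_at_an_a .$$

**Lemma 7.**

- (a) If $\delta_0\le1/10$ and $N>N^\star(\theta,\delta_0)$, then $\log(1/(3\delta_0))/N$ is attainable at scale $N$.
- (b) Every $\gamma\in(0,T^\star)$ is attainable at some scale.
- (c) If $\mathcal P$ is regular, then $T^\star$ is attainable at scale $C_{\mathcal P}/T^\star$.
- (d) The rate $1/(512B)$ is attainable at scale $512B$.

### 6.2 Key Results on the Performance of Rstl-Steer

**Proposition 8.** Rstl-Steer is $\delta$-correct.

**Proposition 9.** If $\gamma$ is attainable at scale $N$, then
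$$\overline{\mathbb E}_\theta[\tau]\le(1+100\varepsilon)\frac{\log(1/\delta)}\gamma+CN\Big(\frac{S\log N}\varepsilon\Big)^{60}.$$

Together with Lemma 7(a), this gives the main result.

**Theorem 10.** For every instance $\theta$ with a unique best arm, Rstl-Steer stops almost surely and errs with probability at most $\delta$. For every $\delta_0\le1/10$, with $N=N^\star(\theta,\delta_0)$,
$$\boxed{\ \overline{\mathbb E}_\theta[\tau]\le N\left[(1+100\varepsilon)\frac{\log(1/\delta)}{\log(1/(3\delta_0))}+C\Big(\frac{S\log N}\varepsilon\Big)^{60}\right].\ }$$
In particular, for $\varepsilon=10^{-4}$ and every $\delta\le1/10$,
$$N^\star(\theta,\delta)\le\overline{\mathbb E}_\theta[\tau]\le C\big(S\log N^\star(\theta,\delta)\big)^{60}\,N^\star(\theta,\delta).$$

The constant $C$ does not depend on $K$, $\mathcal P$, $f$ or $\theta$. The policy does not use $\delta_0$.

**Corollary 11.** Take $\varepsilon=10^{-4}(\log(1/\delta))^{-1/61}$. For every instance with a unique best arm, every start and every $R\ge K$,
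$$\lim_{\delta\to0}\frac{\mathbb E_{\theta,\mathbf i}[\tau]}{\log(1/\delta)}=\lim_{\delta\to0}\frac{N^\star(\theta,\delta)}{\log(1/\delta)}=\frac1{T^\star}\le\frac1{T_R^\star}.$$
If $\mathcal P$ is regular, then for all $K$, all such instances and all $\delta\le1/10$,
$$\log\frac1{3\delta}\le T^\star\,\overline{\mathbb E}_\theta[\tau]\le\log\frac1\delta+C_{\mathcal P}\Big(\log\frac1\delta\Big)^{60/61}\log^{60}\Big(2+\frac1{T^\star}\Big).$$

**Corollary 12.** We have $1/T^\star\le512B$. With $\varepsilon=10^{-4}$,
$$\overline{\mathbb E}_\theta[\tau]\le CB\big(\log(1/\delta)+(S\log B)^{60}\big).$$
Now let $\mathcal P$ consist of all ergodic TPMs on $\{0,1\}$, with $f(i)=i$. Suppose that $P_a=(1-\alpha_a)I+\alpha_a\mathbf 1\mu_a^\top$, where $\alpha_a\in(0,1]$ and $\mu_a(1)\in[1/4,3/4]$. Put
$$G=\sum_a\frac1{\Delta_a^2}+\max_a\frac1{\alpha_a\Delta_a^2}.$$
Then $G/12\le1/T^\star\le4096\,G$, and
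$$\frac G{12}\log\frac1{3\delta}\le N^\star(\theta,\delta)\le\overline{\mathbb E}_\theta[\tau]\le CG\Big(\log\frac1\delta+\log^{60}G\Big).$$

## 7. Concluding Remarks and Future Directions

At any confidence level, not knowing a restless instance costs at most a factor polynomial in $S$ and $\log N^\star$. As $\delta\to0$, the ratio to the optimum tends to one. Neither statement needs a delay constraint, a parametric model or a known bound on mixing.

**Future directions.** We have not tried to optimise the exponent 60, and the smallest possible overhead remains open. It would also be useful to obtain the same guarantee with efficient computation. For hidden Markov observations, the last observation and the delay no longer summarise the past, so Lemma 3 would need a replacement.

## References

1. P. N. Karthik, V. Y. F. Tan, A. Mukherjee and A. Tajer. Optimal best arm identification with fixed confidence in restless bandits. arXiv:2310.13393.
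2. H. Chernoff. Sequential design of experiments. *Ann. Math. Statist.* 30, 1959.
3. A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. COLT, 2016.
4. R. Degenne, W. M. Koolen and P. Ménard. Non-asymptotic pure exploration by solving games. NeurIPS, 2019.
5. R. Poiani, M. Bernasconi and A. Celli. Non-asymptotic analysis of (Sticky) Track-and-Stop. arXiv:2505.22475.
6. Z. Karnin, T. Koren and O. Somekh. Almost optimal exploration in multi-armed bandits. ICML, 2013.
7. M. Simchowitz, K. Jamieson and B. Recht. The simulator: understanding adaptive sampling in the moderate-confidence regime. COLT, 2017.
8. P. M. Aronow, N. Kallus and P. Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529.
9. R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.* 35, 1964.
10. V. Moulos. Optimal best Markovian arm identification with fixed confidence. NeurIPS, 2019.
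11. P. N. Karthik, K. S. Reddy and V. Y. F. Tan. Best arm identification in restless Markov multi-armed bandits. arXiv:2203.15236.
12. M. Zhou, V. Y. F. Tan and M. Zhang. Timely best arm identification in restless shared networks. arXiv:2603.15078.
13. A. Sethi, K. S. Sagar, S. Agrawal, D. Basu and P. N. Karthik. Asymptotically optimal sequential testing with Markovian data. arXiv:2602.17587.
14. R. Ortner, D. Ryabko, P. Auer and R. Munos. Regret bounds for restless Markov bandits. *Theoret. Comput. Sci.* 558, 2014.
15. A. Al Marjani, A. Garivier and A. Proutiere. Navigating to the best policy in Markov decision processes. NeurIPS, 2021.
16. A. Wagenmaker and D. J. Foster. Instance-optimality in interactive decision making: toward a non-asymptotic theory. arXiv:2304.12466.
17. I. Haitner and Y. Karidi-Heller. A tight lower bound on adaptively secure full-information coin flip. arXiv:2005.01565.
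18. Q. Liu, A. Chung, C. Szepesvári and C. Jin. When is partially observable reinforcement learning not scary? COLT, 2022.
19. Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
20. D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.
21. E. Hazan, K. Singh and C. Zhang. Learning linear dynamical systems via spectral filtering. NeurIPS, 2017.
22. L. Wasserman, A. Ramdas and S. Balakrishnan. Universal inference. *PNAS* 117, 2020.
23. N. Dmitriev and E. Dynkin. On characteristic roots of stochastic matrices. *Izv. Akad. Nauk SSSR Ser. Mat.* 10, 167–184, 1946.
24. R. B. Kellogg and A. B. Stephens. Complex eigenvalues of a non-negative matrix with a specified graph. *Linear Algebra Appl.* 20, 1978.

## Appendix A. Proof of Proposition 1

Take a $\delta$-correct policy with $N=\overline{\mathbb E}_\theta[\tau]<\infty$, and fix $n\ge K$. A *run* is an execution of the policy, beginning with its sweep and cut off after $n$ selections. Perform runs one after another. Their starts form a finite Markov chain, which we initialise in a stationary distribution.

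A *cycle* extends from the end of one run's sweep to the end of the next run's sweep. Its mean length is at most $N$. The MDP state has the same law at both ends of a cycle, and no delay exceeds $n+K$. So the normalised expected occupation measure of a cycle belongs to $\Sigma_{n+K}(\theta)$.

From each start, a run stops and recommends $a^\star$ with probability at least $1-\delta-N/n$ under $\theta$. By (1), this probability is at most $\delta$ under any $\lambda\in\mathrm{Alt}(\theta)$. The chain rule and data processing for relative entropy give
$$NT^\star\ge(1-\delta-N/n)\log(1/\delta)-\log2 .$$
Let $n\to\infty$ and use $\delta\log(1/\delta)+\log2\le\log3$.

For a fixed start $\mathbf i$, follow each run by repeated sweeps until the outcome $\mathbf i$ occurs. The outcomes of consecutive sweeps form an irreducible finite chain. Hence this cycle has mean length at most $\mathbb E_{\theta,\mathbf i}[\tau]+C_\theta$, and the same argument applies. ∎

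## Appendix B. Proof of Lemma 2

**Cells.** The number of $u$-cells is at most $(H^7+1)^{S^2}\le e^{W^2/10}$.

Let $L$ be the likelihood of one arm over an episode or over several episodes of an epoch. Expanding the matrix powers writes $L(Q)$ as a sum of at most $S^{H^2}$ products, each of at most $H^2$ entries of $Q$.

Let $Q$ and $\tilde Q$ lie in the same $u$-cell, and raise every entry below $e^{-uH^4}$ to that value. Corresponding entries then differ by a factor of at most $e^{uH^{-3}}$. Any product containing a raised entry is at most $e^{-uH^4}$. Therefore
$$L(Q)\le e^u\big(L(\tilde Q)+e^{-uH^4/2}\big).\tag{4}$$

**Confidence sets.** Choose a representative $\tilde Q$ of each 1-cell. For each arm and each representative, consider the nonnegative supermartingales
$$\frac{\mathcal L_a(\tilde Q)}{\mathcal L_a(P_a)},\qquad\Big(\frac{\mathcal L_a(\tilde Q)}{\mathcal L_a(P_a)}\Big)^{1/2}e^{\mathsf h_a(\tilde Q)/2},\qquad\frac{S^{-k}}{\mathcal L_a(P_a)},$$
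where $k$ is the number of factors in $\mathcal L_a$. The second is a supermartingale because $\sum\sqrt{pq}=1-\frac12\sum(\sqrt p-\sqrt q)^2$. By Ville's inequality and a union bound, all of them stay below $e^{W^2/2}$ with probability at least $1-H^{-3}$. We work on this event.

The third gives $\mathcal L_a(P_a)\ge e^{-H^3}$, so $e^{-H^4/2}\le e^{-2W^2}\mathcal L_a(P_a)$. By the first and (4), every $Q$ satisfies
$$\mathcal L_a(Q)\le e\,(e^{W^2/2}+1)\,\mathcal L_a(P_a)\le e^{W^2}\mathcal L_a(P_a).$$
Thus $P_a$ is never deleted.

If $Q\in\mathcal C_a$, then $\mathcal L_a(Q)\ge e^{-W^2}\mathcal L_a(P_a)$. By (4), its representative satisfies $\mathcal L_a(\tilde Q)\ge e^{-2W^2}\mathcal L_a(P_a)$. The second supermartingale then gives $\mathsf h_a(\tilde Q)\le3W^2$.

The entries of $Q$ and $\tilde Q$ differ by at most $2H^{-3}$. So the rows of their $d$-th powers differ by at most $2dSH^{-3}$ in $\ell_1$. The delays of an arm sum to at most $H^2$, and $(\sqrt p-\sqrt q)^2\le|p-q|$. Hence
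$$\mathsf h_a(Q)\le2\mathsf h_a(\tilde Q)+4S/H\le7W^2.\qquad∎$$

## Appendix C. Proof of Lemma 3

### C.1 Powers of stochastic matrices lie near a small linear space

**Claim.** There is a real linear space of functions on $\{1,\dots,H\}$, of dimension at most $10^4S^4\log^2H$, with the following property. For every $S\times S$ stochastic matrix $Q$ and all $i,j$, it contains a function uniformly within $H^{-4}$ of $d\mapsto Q^d(j|i)$.

*Eigenvalues.* We use the theorem of Dmitriev and Dynkin [23]; see also [24]. It states that every eigenvalue $z$ of an $S\times S$ stochastic matrix satisfies
$$|\operatorname{Im}z|\le\cot(\pi/S)\,(1-\operatorname{Re}z).$$

Let $z\ne0$ be an eigenvalue of $Q$. By Dirichlet's approximation theorem, there is a positive integer $k\le2S$ with $z^k=e^{-x+\mathrm iy}$, $x\ge0$ and $|y|\le\pi/S$. Applying the theorem to $Q^k$ gives
$$\frac2\pi|y|\le\sin|y|\le\frac S\pi(e^x-\cos y)\le\frac S\pi(e^x-1)+\frac{|y|}2 .$$
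This implies $|y|\le5Sx$ when $x\le1$, and that inequality is trivial when $x>1$. So
$$z=\omega e^{-s},\qquad|s|\le6S\operatorname{Re}s,\tag{5}$$
where $\omega$ is a root of unity of order at most $2S$. There are at most $3S^2$ such roots.

*The space.* Put $M=\lceil4S\log H\rceil$, and split $\{1,\dots,H\}$ into at most $2\log H$ blocks $[2^l,2^{l+1})$. Consider the functions that on each block have the form $\sum_\omega\omega^dp_\omega(d)$. Here $\omega$ ranges over the roots above, and the $p_\omega$ are complex polynomials of degree less than $150SM$. The real parts of these functions form a space within the stated dimension bound.

*Single exponentials.* Let $\zeta$ be within $1/H$ of an eigenvalue $z$. We show that $d\mapsto\zeta^d$ is uniformly within $e^{-M}$ of the complex space.

If $|z|<1/4$, then $|\zeta|<1/e$. Interpolate exactly on the blocks with $2^l<M$, and use zero on the others.

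If $|z|\ge1/4$, then $\zeta=\omega e^{-s'}$ with $|s'-s|\le8/H$. On a block with $2^l\operatorname{Re}s'\ge M$, use zero. On any other block, (5) gives
$$|s'|d\le12SM+56S\le20SM .$$
There, truncate the Taylor series of $e^{-s'd}$ before degree $150SM$. Each omitted term of degree $k$ has modulus at most $(20eSM/k)^k\le e^{-k}$, so the error is at most $e^{-M}$.

*Matrix powers.* Apply Cauchy's formula
$$Q^d=\frac1{2\pi\mathrm i}\oint\zeta^d(\zeta I-Q)^{-1}\,d\zeta$$
on the boundary of the union of the discs of radius $1/H$ about the eigenvalues. This contour has length at most $2\pi$. On it, $|\det(\zeta I-Q)|\ge H^{-S}$, and each cofactor has modulus at most $3^S$. So $d\mapsto Q^d(j|i)$ is within $(3H)^Se^{-M}\le H^{-4}$ of the complex space. Taking real parts proves the Claim.

### C.2 Counting wide episodes

Fix an arm, drop its index, and write $x=(c,j)$ and $Q(x)=Q(j|c)$. Take one copy of the space above for each pair $(i,j)$, and an orthonormal basis of their direct sum. This gives features $\varphi(x)\in\mathbb R^D$, with $D\le10^4S^6\log^2H$ and $\|\varphi(x)\|\le1$. For each $Q$ there is a vector $v_Q$ such that
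$$|Q(x)-P(x)-\langle\varphi(x),v_Q\rangle|\le2H^{-4}\quad\text{for all }x,\qquad\|v_Q\|^2\le2S^2H\le H^2 .$$

In episode $k$, put $m_k(x)=\max\{\overline p(x),H^{-4}\}$ and $\varphi_k(x)=\varphi(x)/\sqrt{m_k(x)}$. Define
$$U_1=H^{-2}I,\qquad U_{k+1}=U_k+\sum_t\sum_j\varphi_k(c_t,j)\varphi_k(c_t,j)^\top,$$
where $t$ ranges over the selections of the arm in the history of episode $k$.

Let $Q$ belong to the confidence set in episode $k$. The sets are nested and contain $P$, so for every $l<k$,
$$\frac{(Q(x)-P(x))^2}{m_l(x)}\le4\big(\sqrt{Q(x)}-\sqrt{P(x)}\big)^2 .$$
There are at most $SH^2$ terms in $U_k$. Lemma 2 therefore gives
$$v_Q^\top U_kv_Q\le1+8\,\mathsf h(Q)+8SH^{-2}\le57W^2 .$$

By Cauchy–Schwarz, in episode $k$,
$$\frac{\overline p(x)-\underline p(x)}{\sqrt{m_k(x)}}\le2\sqrt{57}\,W\,\|\varphi_k(x)\|_{U_k^{-1}}+4H^{-2}.$$
Replacing $m_k(x)$ by $\overline p(x)$ increases the square of the left side by at most $H^{-4}$. Squaring and summing gives
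$$\sum_tw(c_t)\le456W^2\operatorname{tr}\big(U_k^{-1}(U_{k+1}-U_k)\big)+33SH^{-3}.$$

In a wide episode, the trace is thus at least $2W^{-10}$. Since $\det(I+A)\ge1+\operatorname{tr}A$ for positive semidefinite $A$, such an episode increases $\log\det U_k$ by at least $W^{-10}$.

All eigenvalues of $U_k$ stay in $[H^{-2},H^7]$. So the total increase over the epoch is at most $9D\log H\le W^6$, and there are at most $W^{16}$ wide episodes. ∎

## Appendix D. Proof of Lemma 4

**The channel.** Consider a step at which the selected arm $a$ is still active after rule 1. Let $c$ be its virtual context, and let $p$ be the output law of the channel for the input law $P_a(\cdot|c)$.

If $j$ is not sharp, its term in $w_a(c)$ exceeds $\kappa^2\overline p(j)$. So every member of $\mathcal C_a$ gives the non-sharp states total mass at most $w_a(c)/\kappa^2=\kappa r$. If $j$ is sharp, then $\hat P_a(j|c)\ge\overline p(j)/2$. Also $g(\star)\ge r$. These facts give
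$$|p-g|\le\beta\le2\kappa g,\qquad\sum_y\frac{\beta(y)^2}{g(y)}\le2w_a(c)+\kappa^2r\le2\kappa^2r.\tag{6}$$
Consequently $|q-p|\le3\beta/\varepsilon$, and both $p$ and $q$ lie between $g/2$ and $2g$. In particular, $q$ is a probability vector.

By rule 1, the values of $r$ at the active steps of an arm sum to at most $1/W\le\varepsilon$.

**The posterior of the marks.** The earlier symbols determine the virtual history, the retirements and the vectors $p,q,g$. An active genuine arm has equal real and virtual contexts. So, given all the marks and the earlier symbols, the next symbol has law $p$ if the arm is active and genuine, has law $q$ if it is active and simulated, and equals $\star$ if it is retired.

The likelihood of the symbols therefore factorises over the marks. Put $\rho_a=\prod q(Y)/p(Y)$, with the product over the active steps of $a$ so far. Under $\theta$, the conditional probability that $a$ is simulated, given the symbols, is
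$$\pi_a=\frac{\varepsilon\rho_a}{1-\varepsilon+\varepsilon\rho_a}.$$
This is at least $\varepsilon/2$ whenever $\rho_a\ge1/2$.

**The marks stay hidden.** Let $\xi=\log(q(Y)/p(Y))$ and $s=\varepsilon/(12\kappa)\ge W$. By (6),
$$|\xi|\le\frac{6\beta(Y)}{\varepsilon g(Y)}\le\frac1s .$$
Whether $Y$ has law $p$ or $q$,
$$\mathbb E\xi^2\le\frac{72}{\varepsilon^2}\sum\frac{\beta^2}g\le\frac r{s^2},\qquad\mathbb E\xi\ge-\sum\frac{(p-q)^2}q\ge-\frac r{4s^2}.$$
Hence $\mathbb Ee^{-s\xi}\le1-s\,\mathbb E\xi+s^2\,\mathbb E\xi^2\le e^{2r}$, and $\rho_a^{-s}\exp(-2\sum r)$ is a supermartingale. By Ville's inequality, the probability that any $\rho_a$ ever falls below $1/2$ is at most $Ke^{2\varepsilon}2^{-s}\le\varepsilon$.

**Proof of part 1.** Put $\Delta=\langle g-g^-,v\rangle\ge0$. By (6) and the choice of $g^-$, we have $\langle p,v\rangle\ge\langle g,v\rangle-\Delta$. While $\rho_a\ge1/2$, the conditional mean of the next value of $V$, given the symbols, is
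$$(1-\pi_a)\langle p,v\rangle+\pi_a\langle q,v\rangle\ \ge\ \langle g,v\rangle-\Delta+\frac{2\pi_a}\varepsilon\Delta\ \ge\ \langle g,v\rangle\ \ge\ V(\tilde h).$$
The last inequality holds because the channel only moves mass to $\star$, where $v$ is largest. A step of a retired arm cannot decrease $V$.

So $V$, stopped when some $\rho_a$ first falls below $1/2$, is a submartingale in the filtration of the symbols. It takes values in $[0,1]$ and starts at a value of at least $1-\varepsilon$. If it is not stopped, it ends at the indicator of $\mathcal G(\hat\theta,J)$. Part 1 follows.

**Proof of part 2.** Arm $a$ is simulated with probability $\varepsilon$. If it is genuine, its channel outputs $\star$ at an active step with conditional probability at most $2r$, and hence ever with probability at most $2\varepsilon$.

Outside these two events, its real and virtual observations can differ only after retirement by rule 1. At that retirement, all its virtual contexts so far, including the current one, equal the real ones. So the episode is wide for $a$. ∎

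## Appendix E. Proof of Lemma 6

As in Appendix B, comparison with the uniform law shows that under any sampling rule,
$$\mathbb P\big(L_a(P_a)<e^{-H^2}\big)\le S^He^{-H^2}.\tag{7}$$

**The true instance is feasible.** Put $x=\gamma H\ge W^5$ and $u=\varepsilon x$. For each $a\ne a^\star$, and each pair of $u$-cells that contains a pair $(Q,Q')\in\mathcal P^2$ with $\eta(Q)\le\eta(Q')$, fix one such pair. This gives at most $He^{W^2/5}$ alternatives.

Use the schedule of Definition 5. By (7) and a union bound, with probability at least $1-\varepsilon$, all these alternatives have $\Lambda_\lambda\ge(1-8\varepsilon)x$ and all arms have $L_a(P_a)\ge e^{-H^2}$.

On this event, take $\hat\theta=\theta$ in (2), and apply (4) to both factors of the denominator. Since likelihoods are at most 1,
$$\frac1{\Gamma_{a^\star,a}}\le e^{2u}\Big(e^{-(1-8\varepsilon)x}+3e^{2H^2-uH^4/2}\Big)\le2e^{-(1-10\varepsilon)x}.$$
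So the history lies in $\mathcal G(\theta,J^\star)$, where $J^\star=\lceil(1-11\varepsilon)x\rceil$. By averaging, some deterministic schedule does at least as well.

Thus $(\theta,J^\star)$ is feasible from every start whenever $\theta\in\prod_a\mathcal C_a$. Note that $W\le J^\star\le H\log(1/\delta)$.

**Election.** Consider an election episode with $\theta\in\prod_a\mathcal C_a$ whose vote goes to $b\ne a^\star$. The sets compared by the election rule are nested. The set belonging to the feasible pair $(\theta,W)$ contains $P_{a^\star}$. Hence the 1-cell of $P_{a^\star}$ contains some $Q\in\mathcal P$ with $\eta(Q)\ge\eta(\hat P_b)$.

Suppose that $\tilde h\in\mathcal G(\hat\theta,W)$ and that the observations of $a^\star$ are unaltered. Using the pair $(\hat P_b,Q)$ in the denominator of (2) gives
$$L_{a^\star}(\hat P_{a^\star})\ge e^WL_{a^\star}(Q)$$
on the real history. If also $L_{a^\star}(P_{a^\star})\ge e^{-H^2}$, then (4) gives $L_{a^\star}(Q)\ge L_{a^\star}(P_{a^\star})/3$. By Ville's inequality and (7), the supposed event has probability at most $3e^{-W}+S^He^{-H^2}\le\varepsilon$.

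Combine this with Lemma 4. Given the earlier episodes, the probability that $\theta\in\prod_a\mathcal C_a$, the vote is wrong, and the episode is not wide for $a^\star$ is at most $6\varepsilon$. By the Azuma–Hoeffding inequality, there are at most $7\varepsilon W^{17}$ such episodes, except with probability $e^{-2\varepsilon^2W^{17}}$.

On the event of Lemma 2, Lemma 3 now bounds the number of wrong votes by $7\varepsilon W^{17}+W^{16}<W^{17}/2$. So the leader is $a^\star$.

**Verification.** If the leader is $a^\star$ and $\theta\in\prod_a\mathcal C_a$, the chosen level is at least $J^\star$. Fix $a\ne a^\star$. By Lemma 4, the conditional probability that such an episode is wide for neither $a$ nor $a^\star$, and yet has $\log\Gamma_{a^\star,a}(h)<J^\star$, is at most $8\varepsilon$.

There are at most $9\varepsilon W^{18}$ such episodes, except with probability $e^{-2\varepsilon^2W^{18}}$. Wide episodes add at most $2W^{16}\le\varepsilon W^{18}$.

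The total failure probability is at most $H^{-3}+Ke^{-2\varepsilon^2W^{17}}\le H^{-2}$. ∎

## Appendix F. Proof of Lemma 7

### F.1 Part (a)

Put $\ell=\log(1/\delta_0)$ and $\ell_0=\ell-\log3$. Then $\ell_0\ge\max\{1,\ell/2\}$. Take a $\delta_0$-correct policy with $\overline{\mathbb E}_\theta[\tau]\le N$.

The schedule performs $m=\lfloor(1-2\varepsilon)H/N\rfloor$ runs of this policy, and then selects arm 1. Each run has its own sweep and is cut off after $\lceil N/\varepsilon\rceil$ selections. Let $E$ be the event that all runs finish within the episode. For the analysis, let them continue beyond the episode if necessary.

Each run has conditional mean length at most $N$ and length at most $2N/\varepsilon$. Also $K\le\varepsilon H$. By the Azuma–Hoeffding inequality,
$$\mathbb P(E^c)\le e^{-\varepsilon^4H/(2N)}\le e^{-W/2}\le\varepsilon/2 .$$

Fix $\lambda\in\mathrm{Alt}(\theta)$, and condition on the past up to the end of a run's sweep. The run recommends $a^\star$ with probability $p\ge1-\delta_0-\varepsilon$ under $\theta$. By (1), it does so with probability at most $\delta_0$ under $\lambda$.

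Let $\Lambda'$ be the log-likelihood ratio of the rest of the run, and put $s=\varepsilon/(\ell+\varepsilon)$. Apply Hölder's inequality on the event of recommending $a^\star$ and on its complement, and then use concavity of $y^{1-s}$:
$$\begin{aligned}\mathbb Ee^{-s\Lambda'}&\le p^{1-s}\delta_0^s+(1-p)^{1-s}\\&\le2^s\big(1-p(1-e^{-\varepsilon})\big)^{1-s}\\&\le\exp\big(-s[p(1-\varepsilon)\ell-\log2]\big)\\&\le e^{-s(1-4\varepsilon)\ell_0}.\end{aligned}$$
The last step uses $\delta_0\ell+\log2\le\log3$.

Every other observation contributes a factor of conditional mean at most 1 to $e^{-s\Lambda_\lambda}$. By optional stopping,
$$\mathbb E\big[e^{-s\Lambda_\lambda}\mathbf 1_E\big]\le e^{-s(1-4\varepsilon)m\ell_0}.$$
Since $s\ell_0\ge\varepsilon/3$ and $m\ge(1-3\varepsilon)H/N\ge W^5/2$, Markov's inequality gives
$$\mathbb P\big(E,\ \Lambda_\lambda<(1-5\varepsilon)m\ell_0\big)\le e^{-\varepsilon^2m/3}\le e^{-W^2}.$$
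Finally, $(1-5\varepsilon)m\ell_0\ge(1-8\varepsilon)\ell_0H/N$. ∎

### F.2 Parts (b) and (c)

**Imitating an occupation measure.** Fix $\nu\in\Sigma_R(\theta)$. Divide the history into blocks of $m$ steps, and use arm 1 for any steps left over.

At the beginning of a block, draw contexts $(i_a',d_a')$ from the state marginal of $\nu$. Give each arm a *shadow* chain with TPM $P_a$, which was in state $i_a'$ exactly $d_a'$ steps earlier. The real and shadow chains move independently until they first coincide within the block, and together afterwards. Select arms according to $\nu(\cdot\,|\,\text{shadow contexts})$.

This defines a valid randomised schedule. Given all earlier real and shadow observations, the next real observation has its usual law. The shadow observation can then be drawn from its conditional law, which is known because the schedule may depend on $\theta$.

By flow conservation, the shadow contexts and the selected arm have joint law $\nu$ at every step. By ergodicity, the meeting time of each arm has an exponential tail, uniformly over initial conditions. Once an arm has been selected at or after its meeting time, its real and shadow contexts agree.

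**Part (b).** Choose $\nu$ and $\xi\in(0,1)$ such that $(1-\xi)\psi(\nu)-2\xi\log S>\gamma$. Let $\nu(a,c)$ be the probability of selecting arm $a$ in context $c$, and put $\nu(a,c,j)=\nu(a,c)P_a(j|c)$.

The expected number of steps in a block at which the real and shadow transitions differ is at most $C_\theta$, whatever $m$ is. Take $m$ large. By the Azuma–Hoeffding inequality, for all large $H$ the following event $E$ has probability at least $1-\varepsilon/2$: each of the finitely many triples with $\nu(a,c,j)>0$ occurs between $(1-\xi)H\nu(a,c,j)$ and $(1+\xi)H\nu(a,c,j)$ times.

Write $\log(P/Q)=\log(1/Q)-\log(1/P)$, and bound the two nonnegative terms separately. On $E$, the steps with $\nu(a,c)>0$ contribute at least
$$H\big[(1-\xi)\psi(\nu)-2\xi\log S\big]>\gamma H$$
to $\Lambda_\lambda$. By Ville's inequality, the other steps contribute less than $-W^2$ with probability at most $e^{-W^2}$. Since $W^2=o(H)$, the rate $\gamma$ is attainable at every sufficiently large scale.

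**Part (c).** In this part, constants depend only on $\mathcal P$. Regularity implies that a fixed power of every member of $\mathcal P$ has all entries bounded away from zero. Doeblin's argument then gives the following:

- all one-observation log-likelihood ratios are bounded by $C$ in absolute value;
- meeting times exceed $u$ with probability at most $Ce^{-u/C}$;
- for any two members of $\mathcal P$, the divergences at two contexts with delays at least $u$ differ by at most $Ce^{-u/C}$.

Giving $P_{a^\star}$ to the least selected suboptimal arm shows that $T^\star\le C/K$. So $N=C_1/T^\star$ satisfies $N\ge\max\{K,1/T^\star\}$ for large $C_1$.

Choose $\nu$ with $\psi(\nu)\ge(1-\varepsilon)T^\star$. Put $u=\lceil C_2\log H\rceil$ and $m=\lceil2u/\varepsilon\rceil\le CW$. Fix $\lambda\in\mathrm{Alt}(\theta)$, which changes at most two arms.

Consider a step after the first $2u$ steps of a block, and suppose that the selected arm met its shadow within the first $u$ steps. Then either its two contexts agree, or both have delay at least $u$. For large $C_2$, the expected real and shadow divergences at this step therefore differ by at most $1/H\le\varepsilon T^\star$.

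Let $I_k$ be the sum of the real divergences in block $k$. We have shown that
$$0\le I_k\le Cm,\qquad\mathbb E[I_k\mid\text{past}]\ge(1-3\varepsilon)mT^\star .$$
For $s=\varepsilon/(Cm)$, we have $e^{-sI_k}\le1-s(1-\varepsilon)I_k$. The blocks cover at least $(1-\varepsilon)H$ steps. So, except with probability $e^{-W^2}/2$,
$$\sum_kI_k\ge(1-5\varepsilon)T^\star H-CW^4 .$$

Next, a log-likelihood increment $y$ satisfies $|y|\le C$ and $\mathbb Ee^{-y}=1$, conditionally on the past. Since $y^2\le C(e^{-y}-1+y)$ on bounded intervals, $\mathbb Ey^2\le C\,\mathbb Ey$. Thus $\mathbb Ee^{-sy}\le e^{-s(1-\varepsilon)\mathbb Ey}$ for $s=\varepsilon/C$. So, except with probability $e^{-W^2}/2$,
$$\Lambda_\lambda\ge(1-\varepsilon)\sum_kI_k-CW^3 .$$

Together these give $\Lambda_\lambda\ge(1-6\varepsilon)T^\star H-CW^4$, where $C$ does not depend on $C_1$. In a long epoch, $\varepsilon T^\star H\ge C_1W^4$. Taking $C_1\ge C$ proves the claim, with $E$ the sure event. ∎

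### F.3 Part (d)

Let $d_a$ be the least power of two that is at least $B/n_a$. Then $t_a\le d_a<2B/n_a$ and $\sum_a1/d_a\le1$.

Assign to each arm a residue class modulo $d_a$, in increasing order of $d_a$. The classes can be chosen disjoint, because the moduli are powers of two and their reciprocals sum to at most 1. Select each arm on its class, and arm 1 at all other times.

Any $\lambda\in\mathrm{Alt}(\theta)$ changes the mean of some arm $a$ by at least $\Delta_a/2$. Write $P=P_a$ and $d=d_a$, and let $Q$ be that arm's TPM under $\lambda$. We have
$$\mu_Q-\mu_P=\mu_Q(Q^d-P^d)+(\mu_Q-\mu_P)P^d,$$
and $P^d$ contracts total variation by a factor $1/2$. So some row of $Q^d$ is at total variation distance at least $\Delta_a/4$ from the corresponding row of $P^d$.

Let $A(j)=\sum_k\sqrt{P^d(k|j)Q^d(k|j)}$ be the affinity of the $j$-th rows. For the row just found, $A(j)^2\le1-\Delta_a^2/16$. By Cauchy–Schwarz, the affinity of two consecutive $d$-step transitions from any state $i$ satisfies
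$$\sum_j\sqrt{P^d(j|i)Q^d(j|i)}\,A(j)\le\Big(\sum_jP^d(j|i)A(j)^2\Big)^{1/2}\le e^{-1/(64n_a)}.$$

A long episode contains at least $H/(4d_a)\ge Hn_a/(8B)$ disjoint pairs of such transitions. The selection times are deterministic, and discarding observations can only increase affinity. Hence $\mathbb Ee^{-\Lambda_\lambda/2}\le e^{-\gamma H}$, where $\gamma=1/(512B)$. Markov's inequality gives
$$\mathbb P(\Lambda_\lambda<\gamma H)\le e^{-\gamma H/2}\le e^{-W^2}.\qquad∎$$

## Appendix G. Proofs of the Results in Section 6.2

### G.1 Proposition 8

Fix $b\ne a^\star$. The true pair $(P_b,P_{a^\star})$ is included in the supremum that defines $\Gamma_{b,a^\star}$. Also, $\hat\theta$ is chosen before the history is observed. So $\Gamma_{b,a^\star}(h)$ is bounded by a likelihood ratio, and its conditional mean is at most 1.

Thus $e^{Z_{b,a^\star}}$ is a nonnegative supermartingale. It ever reaches $K/\delta$ with probability at most $\delta/K$. Sum over $b$. ∎

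### G.2 Proposition 9

We may assume that $\gamma\le\log(1/\delta)$. Otherwise, replace $\gamma$ by $\log(1/\delta)$, which changes the bound by at most 2.

Let $D_H=(W^{17}+W^{18})H\le2H^{1.9}$ be the duration of epoch $H$. Since $W(2H)\le1.002\,W(H)$, we have $2D_H\le D_{2H}\le3D_H$, and every epoch after a long one is long.

Let $H_1$ be the first long epoch. Put $W_1=W(H_1)$ and $y=S\varepsilon^{-1}\log N$. Every epoch with $H\ge N^{4/3}$ is long, so $W_1\le Cy^{1.1}$. Also $H_1\le\max\{H_0,2W_1^5N\}\le CNy^{40}$. Hence
$$D_{H_1}\le CNy^{60}.$$

Call a long epoch *good* if the conclusion of Lemma 6 holds. Let $F$ be the later of the end of epoch $H_1$ and the end of the last long epoch that is not good. Epoch $H$ ends by time $2D_H$, so
$$\mathbb EF\le2D_{H_1}+\sum_H2D_HH^{-2}\le CNy^{60}.$$

Fix $a\ne a^\star$. Each update changes $Z_{a^\star,a}$ by at least $\max\{0,\log\Gamma_{a^\star,a}\}-\log2$. Therefore, during the first $t'\le D_H$ steps of a good epoch, $Z_{a^\star,a}$ changes by at least
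$$\Big(\frac{t'}H-1-W^{17}-10\varepsilon W^{18}\Big)(1-11\varepsilon)\gamma H-W^{18}\ \ge\ \gamma\,(t'-24\varepsilon D_H).$$

Any long epoch decreases $Z_{a^\star,a}$ by at most $W^{18}\le\gamma D_H$. The epochs before $H_1$ together decrease it by at most $W_1^{19}$. For $t\ge F$, the epochs begun by time $t$ have total duration at most $4t$. So at every time $t\ge F$,
$$\min_{a\ne a^\star}Z_{a^\star,a}\ge\gamma\big((1-96\varepsilon)t-2F\big)-W_1^{19}.$$

It follows that
$$\tau\le1+\frac{2F+\big(\log(K/\delta)+W_1^{19}\big)/\gamma}{1-96\varepsilon}.$$
Take expectations, and use $K\le N$, $1/\gamma\le N$ and $(1-96\varepsilon)^{-1}\le1+100\varepsilon$. ∎

### G.3 Theorem 10

Correctness is Proposition 8. Lemma 7(d) and Proposition 9 show that the expected stopping time is finite, and hence that $N^\star(\theta,\delta_0)<\infty$.

Apply Lemma 7(a) and Proposition 9 with $N>N^\star(\theta,\delta_0)$, and let $N$ decrease to $N^\star(\theta,\delta_0)$. For the last assertion, take $\delta_0=\delta$ and use $\log(1/\delta)\le2\log(1/(3\delta))$. ∎

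### G.4 Corollary 11

First apply Lemma 7(b) and Proposition 9 with fixed $\varepsilon$ and $\gamma<T^\star$. Letting $\delta\to0$, and then $\varepsilon\to0$ and $\gamma\to T^\star$, gives
$$\limsup_{\delta\to0}\frac{N^\star(\theta,\delta)}{\log(1/\delta)}\le\frac1{T^\star}.$$

Now take the stated choice of $\varepsilon$. For every fixed $\delta_0$, Theorem 10 gives
$$\limsup_{\delta\to0}\frac{\overline{\mathbb E}_\theta[\tau]}{\log(1/\delta)}\le\frac{N^\star(\theta,\delta_0)}{\log(1/(3\delta_0))}.$$
Let $\delta_0\to0$. Proposition 1 supplies the matching lower bounds.

For regular families, the upper bound follows from Lemma 7(c) and Proposition 9, and the lower bound from Proposition 1. ∎

### G.5 Corollary 12

Lemma 7(d) and Proposition 9 give the general bound on the stopping time. Comparing Proposition 9 with Proposition 1, as $\delta\to0$ and then $\varepsilon\to0$, gives $1/T^\star\le512B$.

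In the two-state case, $t_a\le\lceil1/\alpha_a\rceil\le2/\alpha_a$ and $n_a\le4/\Delta_a^2$. So $B\le8G$, which gives the upper bounds.

For the lower bounds, fix $\nu\in\Sigma_R(\theta)$ and an arm $a$. Keep $\alpha_a$, and move the mean of $a$ by $\Delta_a$ so as to create a tie for the best arm. This is an alternative whose means remain in $[1/4,3/4]$.

The $d$-th power of the TPM has the same form as the TPM itself, with $\alpha_a$ replaced by $1-(1-\alpha_a)^d\le\min\{1,\alpha_ad\}$. By convexity, the divergence at delay $d$ is at most $6\Delta_a^2\min\{1,\alpha_ad\}$.

Let $\nu(a,d)$ be the probability of selecting $a$ at delay $d$. Flow conservation keeps the mean delay of $a$ unchanged, which says that $\sum_dd\,\nu(a,d)=1$. Therefore
$$\frac{\psi(\nu)}{\Delta_a^2}\le6\sum_d\nu(a,d),\qquad\frac{\psi(\nu)}{\alpha_a\Delta_a^2}\le6 .$$
Summing the first inequality over $a$ and maximising the second gives $\psi(\nu)G\le12$. Hence $1/T^\star\ge G/12$, and Proposition 1 completes the proof. ∎
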